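# Locating the smallest unrestrictive due date for scheduling around a common due date

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common due date is usually called unrestrictive when it is at least the total processing time $P$, although it may stop affecting the optimal value much sooner. We study the smallest due date $d^*$ from which the minimum total earliness–tardiness penalty is constant, for arbitrary positive task-dependent penalties. On a single machine, we prove that $\lambda\le d^*\le\lambda+p_{\max}$, where $p_{\max}$ is the largest processing time and $\lambda$ is the amount of early work when tasks are divisible. For integer data, an interval of length $p_{\max}$ containing $d^*$ is computed with $O(n\log P)$ arithmetic operations. Unless P = NP, no polynomial algorithm achieves length $c\,p_{\max}$ for a constant $c<1$. Deciding whether $d\ge d^*$ is $\Delta_2^p$-complete, even for symmetric penalties and nearly equal processing times. On $m$ identical machines, the threshold lies between $\lambda/m-(1-1/m)p_{\max}$ and $\lambda/m+(2-1/m)p_{\max}$, and both constants are sharp. For random instances of Biskup–Feldmann type, $d^*/P$ converges in probability to a constant between $8/15$ and $17/30$.

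**Keywords:** just-in-time scheduling, common due date, proximity, computational complexity

## 1 Introduction

A set $J$ of $n\ge2$ tasks, available at time $0$, has to be processed without preemption on one machine. Task $j$ has a processing time $p_j>0$ and unit penalties $\alpha_j>0$ and $\beta_j>0$. Given a common due date $d\ge0$, the completion times $C_j$ must minimize
$$\sum_{j\in J}\big(\alpha_j[d-C_j]^+ +\beta_j[C_j-d]^+\big).$$
We denote the minimum by $\operatorname{opt}(d)$. A task is *early* if $C_j\le d$, *tardy* otherwise, and *straddling* if $C_j-p_j<d<C_j$. We write $x(S)=\sum_{j\in S}x_j$ and $P=p(J)$. The extreme processing times are $p_{\min}$ and $p_{\max}$.

The function $\operatorname{opt}$ is nonincreasing, and it is constant for $d\ge P$. We call
$$d^*=\min\{d\ge0:\operatorname{opt}(d)=\operatorname{opt}(P)\}$$
the *threshold* of the instance. For $d\ge d^*$, the problem reduces to choosing the set of early tasks. For $d<d^*$, the origin of time matters and a straddling task may be unavoidable. The threshold is also the earliest optimal due date when the due date can be chosen at no cost.

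If the penalties do not depend on the task, optimal schedules for large $d$, and the threshold, are obtained by sorting [1, 8, 10]. With task-dependent penalties, the best position of the due date in a *given* sequence follows from a weighted median condition [2]. Finding the best sequence is NP-hard, even when $\alpha_j=\beta_j$ for all $j$ [6]. Valente and Alves [14] consider the minimum non-restrictive due date in the presence of release dates. For general penalties, we know of no earlier estimate of $d^*$ with a guaranteed error that avoids solving the problem, apart from trivial ones such as $p_{\min}\le d^*\le P$.

Our starting point is a remark of Falq, Fouilhoux and Kedad-Sidhoum [4, Section 7.2]. They give a compact formulation (F2) for $d\ge P$ and a much slower formulation (F3) for general $d$. They then discuss the convention of Biskup and Feldmann [3], under which $d$ is unrestrictive if a solution computed without regard to $d$ turns out to be feasible. They object that the outcome may depend on which optimal solution is returned, and that it is known only after the problem has been solved. They therefore suggest running (F2) first, and (F3) if this fails. They also report that early tasks account for about 60% of the processing time on the benchmark of [3].

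We ask how much can be known about the restrictiveness of a due date without solving the problem. The answer is that the threshold can be located up to the length of one task, and no better unless P = NP.

- There is a number $\lambda$ such that every optimal early set has total length in $[\lambda,\lambda+p_{\max}]$, whatever the number of tasks and the spread of the penalties (Theorem 4). For every $d$, the starting time of all optimal schedules is located with the same accuracy (Theorem 5).
- For integer data, such a window is computed with $O(n\log P)$ arithmetic operations (Theorem 7).
- For every fixed $\varepsilon\in(0,1)$, it is $\Delta_2^p$-hard to distinguish $d^*\le d$ from $d^*\ge d+(1-\varepsilon)p_{\max}$ (Theorem 9). Here $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.
- On $m$ identical machines there is a window of length $(3-2/m)p_{\max}$, and neither of its ends can be improved (Theorem 11).
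- Random instances with finitely many task types have a sharp threshold, which we bound for the Biskup–Feldmann distribution (Theorem 12).

Section 2 proves the comparison lemma on which all our bounds rest. Section 3 applies it to a single machine, Section 4 gives the algorithm, and Section 5 gives the hardness result. Sections 6 and 7 treat parallel machines and random instances.

## 2 A comparison lemma for divisible tasks

Let $r_j=\alpha_j/p_j$ and $s_j=\beta_j/p_j$. A vector $z$ of the box $Z=\prod_j[0,p_j]$ specifies how much of each task is processed before the due date. For $r,s\ge0$, set
$$u_z(r)=\sum_{j\in J}z_j\min(r_j,r),\qquad v_z(s)=\sum_{j\in J}(p_j-z_j)\min(s_j,s).$$
Both functions are concave and nondecreasing. Define
$$\Phi(z)=\frac12\sum_{j\in J} z_j\,u_z(r_j)+\frac12\sum_{j\in J}(p_j-z_j)\,v_z(s_j).$$
This is the cost obtained when tasks, together with their penalties, are cut into infinitesimal pieces. It is close to the convex quadratic relaxations of Skutella [11]. Its partial derivatives are $\partial_j\Phi(z)=u_z(r_j)-v_z(s_j)$.

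For $c\ge0$, we say that $z\in Z$ is *$c$-low* if
$$u_z(r)\le v_z(s_j)+c\,(r+s_j)\quad\text{whenever } z_j>0 \text{ and } 0\le r\le r_j, \tag{1}$$
and *$c$-high* if
$$v_z(s)\le u_z(r_j)+c\,(r_j+s)\quad\text{whenever } z_j<p_j \text{ and } 0\le s\le s_j. \tag{2}$$
When $c=0$ we simply say *low* and *high*. In that case it suffices, by monotonicity, to check $r=r_j$ and $s=s_j$. The first-order conditions show that every minimizer of $\Phi$ on $Z$ is both low and high.

Conditions (1) and (2) compare marginal costs, which may differ by many orders of magnitude from one task to another. The next lemma turns them into a comparison of lengths in which no ratio appears.

**Lemma 1.** *If $y$ is $c$-low and $z$ is $c'$-high, then $y(J)\le z(J)+c+c'$.*

*Proof.* Let $D=y(J)-z(J)$ and $I=\{j:y_j>z_j\}$. We may assume that $I\neq\emptyset$. Set $R=\min_{j\in I}r_j$ and $S=\min_{j\in I}s_j$.

For $j\in I$ we have $\min(r_j,R)=R$. For $j\notin I$ we have $y_j-z_j\le0$ and $\min(r_j,R)\le R$. Hence
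$$u_y(R)-u_z(R)=\sum_{j\in J}(y_j-z_j)\min(r_j,R)\ge RD .$$
In the same way, $v_z(S)-v_y(S)\ge SD$.

Every $j\in I$ satisfies $y_j>0$ and $z_j<p_j$. Apply (1) to $y$, with $r=R$ and a task of $I$ attaining $S$. Apply (2) to $z$, with $s=S$ and a task of $I$ attaining $R$. This gives
$$u_y(R)-v_y(S)\le c\,(R+S),\qquad v_z(S)-u_z(R)\le c'(R+S).$$
Adding these inequalities yields $(R+S)D\le(c+c')(R+S)$. ∎

By Lemma 1, all vectors that are both low and high have the same sum. We denote this sum by $\lambda$. Comparing a vector with a minimizer of $\Phi$ gives the following statement.

**Corollary 2.** *If $z$ is $c$-low, then $z(J)\le\lambda+c$. If $z$ is $c$-high, then $z(J)\ge\lambda-c$.*

For example, if $\beta_j=\kappa\alpha_j$ for all $j$, then $z=\frac{\kappa}{1+\kappa}p$ is both low and high, so
$$\lambda=\frac{\kappa}{1+\kappa}P. \tag{3}$$

## 3 The threshold on a single machine

### 3.1 Dominance properties

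Let $E\subseteq J$ and $T=J\setminus E$. Consider the schedules in which $E$ fills $[d-p(E),d]$ and $T$ fills $[d,d+p(T)]$. By Smith's rule [12], it is best to order $E$ by nondecreasing $r_j$ and $T$ by nonincreasing $s_j$. The resulting cost is
$$F(E)=\sum_{\{i,j\}\subseteq E}p_ip_j\min(r_i,r_j)+\sum_{\{i,j\}\subseteq T}p_ip_j\min(s_i,s_j)+\sum_{j\in T}p_j^2s_j, \tag{4}$$
where the first two sums run over pairs of distinct tasks. This is the objective of (F2) in [4]. The schedule is feasible if and only if $p(E)\le d$.

Let $F^*=\min_E F(E)$, and call the minimizers *optimal sets*. The *lead* of a schedule is $d$ minus its starting time. The next lemma collects standard shifting arguments [2, 6].

**Lemma 3.**

*(i) An optimal schedule has no idle time, and $d$ lies between its start and its end.*

*(ii) We have $\operatorname{opt}(d)\ge F^*$. If equality holds, the lead of every optimal schedule lies between the lengths of two optimal sets.*

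*(iii) $d^*=\min\{p(E):E\text{ is an optimal set}\}$.*

*Proof.* If (i) fails, some tasks can be moved towards $d$, which lowers the cost.

For (ii), take an optimal schedule with early set $E$. If no task straddles $d$, its cost is at least $F(E)$ and its lead is $p(E)$. If task $j$ straddles $d$, translate the whole schedule, ignoring the origin of time. The cost is affine between the position where $j$ starts at $d$ and the position where $j$ ends at $d$. The original cost is therefore at least a strict convex combination of $F(E)$ and $F(E\cup\{j\})$. The lead lies between $p(E)$ and $p(E\cup\{j\})$. This proves (ii).

If $d\ge p(E)$ for some optimal set $E$, then $\operatorname{opt}(d)=F^*$. In particular $\operatorname{opt}(P)=F^*$. The converse follows from (ii), since the lead is at most $d$. This proves (iii). ∎

### 3.2 A window of length $p_{\max}$

We now bound the length of every optimal set. Only moves of a single task across the due date are needed. These moves also underlie the insert dominance inequalities of [5].

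**Theorem 4.** *Let $E\subseteq J$.*

*(i) If $F(E\cup\{j\})\ge F(E)$ for all $j\notin E$, then $p(E)\ge\lambda$.*

*(ii) If $F(E\setminus\{j\})\ge F(E)$ for all $j\in E$, then $p(E)\le\lambda+p_{\max}$.*

*In particular, every optimal set has its length in $[\lambda,\lambda+p_{\max}]$, and*
$$\lambda\le d^*\le\lambda+p_{\max}.$$

*Proof.* Let $z_j=p_j$ for $j\in E$ and $z_j=0$ otherwise. For $j\notin E$, formula (4) gives
$$F(E\cup\{j\})-F(E)=p_j\big(u_z(r_j)-v_z(s_j)\big).$$
Under the assumption of (i), $z$ is therefore high, and Corollary 2 applies.

For $j\in E$, formula (4) gives
$$F(E\setminus\{j\})-F(E)=p_j\Big(v_z(s_j)+p_js_j-\big(u_z(r_j)-p_jr_j\big)\Big).$$
On $[0,r_j]$, the function $u_z(r)-p_jr=\sum_{i\in E\setminus\{j\}}p_i\min(r_i,r)$ is nondecreasing. Under the assumption of (ii), we thus have, for $r\le r_j$,
$$u_z(r)-p_jr\le u_z(r_j)-p_jr_j\le v_z(s_j)+p_js_j .$$
So $z$ is $p_{\max}$-low, and Corollary 2 applies again. The bounds on $d^*$ follow from Lemma 3(iii). ∎

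Both ends can be reached in the same instance. Two tasks with $p_j=\alpha_j=\beta_j=1$ have $\lambda=1$, and optimal sets of lengths $1$ and $2$.

For symmetric penalties, (3) gives $\lambda=P/2$. Theorem 4 is then a balance condition between the two sides, in the spirit of the optimality conditions of [6]. Its main content lies in the case where the two ratios are unrelated.

### 3.3 General due dates

The same number $\lambda$ locates the start of optimal schedules for every due date, including restrictive ones.

**Theorem 5.** *Let $d\ge0$ and $t_0=[d-\lambda-p_{\max}]^+$. Every optimal schedule starts in $[t_0,t_0+p_{\max}]$.*

*Proof.* If $d\ge\lambda+p_{\max}$, then $\operatorname{opt}(d)=F^*$. By Lemma 3(ii) and Theorem 4, the lead lies in $[\lambda,\lambda+p_{\max}]$, as required.

Now let $d<\lambda+p_{\max}$, and suppose that an optimal schedule starts strictly after $p_{\max}$. If it has a straddling task, its cost is affine under small translations, which are feasible in both directions. The cost is therefore constant, and we can delay the schedule until that task starts at $d$.

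In all cases we obtain an optimal schedule without a straddling task, whose early set satisfies $p(E)<d-p_{\max}<\lambda$. For $j\notin E$ we have $p(E\cup\{j\})\le d$, so
$$F(E\cup\{j\})\ge\operatorname{opt}(d)\ge F(E).$$
Theorem 4(i) gives $p(E)\ge\lambda$, a contradiction. ∎

## 4 Computing the window

There is no need to minimize $\Phi$. The following test compares a number $L\in(0,P)$ with $\lambda$. It fills the two sides from the outside inwards, as does the heuristic of Sundararaghavan and Ahmed [13] for unit penalties. Here the side is chosen so as to keep the two marginal costs equal.

Start with $A=L$, $B=P-L$, $r=s=0$ and $U=J$, and repeat these steps.

1. Let $i\in U$ minimize $r_i$ and let $k\in U$ minimize $s_k$. Set $\tau=\min\{A(r_i-r),\,B(s_k-s)\}$. Increase $r$ by $\tau/A$ and $s$ by $\tau/B$.
2. Suppose that $r=r_i$. If $p_i\ge A$, stop and answer "$L\le\lambda$". If not, mark $i$ early, remove it from $U$, and decrease $A$ by $p_i$.
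3. Suppose instead that $r<r_i$, so that $s=s_k$. If $p_k\ge B$, stop and answer "$L\ge\lambda$". If not, mark $k$ tardy, remove it from $U$, and decrease $B$ by $p_k$.

**Lemma 6.** *The answer of the test is correct. Once the tasks are sorted by each of the two ratios, the test uses $O(n)$ arithmetic operations.*

*Proof.* Throughout the test, $A,B>0$ and $A+B=p(U)$. Thus $U$ is never empty, and there are at most $n$ iterations. The tasks $i$ and $k$ are found by advancing one pointer in each sorted list.

Every $j\in U$ has $r_j\ge r$ and $s_j\ge s$. Tasks marked early have $r_j\le r$, and tasks marked tardy have $s_j\le s$.

Let $z\in Z$ have sum $L$ and agree with the final marks, that is, $z_j=p_j$ for tasks marked early and $z_j=0$ for tasks marked tardy. At each iteration, $z(U)=A$ and $(p-z)(U)=B$. On the intervals traversed in Step 1, $u_z$ therefore has slope $A$ and $v_z$ has slope $B$. Both increase by $\tau$, so $u_z(r)=v_z(s)$ holds after every execution of Step 1.

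Suppose that the test stops in Step 2. Choose such a $z$ with $z_i=A$ and with $z_j=0$ on the rest of $U$. Each task with $z_j>0$ was selected at a moment when $r=r_j$ and $s\le s_j$. Hence $u_z(r_j)=v_z(s)\le v_z(s_j)$. So $z$ is low and $L\le\lambda$.

If the test stops in Step 3, choose $z_k=p_k-B$ and $z_j=p_j$ on the rest of $U$. The symmetric argument shows that $z$ is high, so $L\ge\lambda$. ∎

Bisection now produces the window.

**Theorem 7.** *For integer data, one can compute an integer $\ell$ such that $d^*$ and the lengths of all optimal sets lie in $[\ell,\ell+p_{\max}]$. This takes $O(n\log P)$ arithmetic operations on numbers of polynomial size.*

*Proof.* Start from $0\le\lambda\le P$ and bisect over the multiples of $1/2$. After $O(\log P)$ tests we have a multiple $L$ of $1/2$ with $L\le\lambda\le L+1/2$. Let $\ell$ be the integer among $L$ and $L+1/2$. Every integer of $[\lambda,\lambda+p_{\max}]$ lies in $[\ell,\ell+p_{\max}]$, so Theorem 4 gives the claim. Sorting is within the stated bound, since $n\le P$.

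During a test, $r$ and $s$ are bounded by the input ratios. Each iteration multiplies a common denominator of $r$, $s$ and these ratios by one of the integers $2A$ and $2B$. All numbers therefore have polynomial size. ∎

This predicts the outcome of the two-stage procedure of [4] for all but $p_{\max}$ integer due dates. If $d<\ell$, the first stage is certain to fail. If $d\ge\ell+p_{\max}$, it is certain to succeed, whichever optimal solution the solver returns.

## 5 The window cannot be shortened

### 5.1 An auxiliary quadratic problem

We use the following theorem of Krentel [9]. Given a Boolean formula in variables $y_1,\dots,y_k$, it is $\Delta_2^p$-complete to decide whether it is satisfiable and its lexicographically largest satisfying assignment has $y_k=1$. We may assume that the formula is satisfiable, by making the all-zero assignment satisfy it.

**Lemma 8.** *From such a formula one can compute, in polynomial time, $a\in\mathbb Z_{\ge0}^N$, $c\in\mathbb Z^N$ and $b\in\mathbb Z$ with the following property. All minimizers of*
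$$\psi(\sigma)=(a\cdot\sigma)^2+c\cdot\sigma,\qquad\sigma\in\{-1,1\}^N,$$
*satisfy $a\cdot\sigma>b$ if the answer is yes, and all satisfy $a\cdot\sigma<b$ if it is no.*

*Proof.* Write the formula as a circuit of NAND gates. A gate with inputs $x,x'$ and output $x''$ is expressed by $x+x'+2x''+x'''=3$, where $x'''$ is a new binary variable. Add an equation setting the output of the circuit to $1$.

All left-hand sides lie between $0$ and $5$. Combining the equations in base $6$ therefore gives one equivalent equation $\bar a\cdot y=\bar b$ over $\{0,1\}^N$, with $\bar a\ge0$. We keep the variables of the formula as the first $k$ coordinates.

Put $\sigma=2y-\mathbf 1$, and define $a$ and $b$ by the identity
$$a\cdot\sigma-b=2^k\big(4(\bar a\cdot y-\bar b)+\sigma_k\big).$$
This quantity equals $2^k\sigma_k$ on solutions of the equation, and has absolute value at least $3\cdot2^k$ elsewhere. So every minimizer of
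$$(a\cdot\sigma-b)^2-\sum_{l\le k}2^{k-l}\sigma_l$$
is a solution, and encodes the lexicographically largest satisfying assignment. Expanding the square and dropping $b^2$ gives $\psi$. ∎

### 5.2 The scheduling instance

Fix a rational $\varepsilon\in(0,1)$. From the data of Lemma 8, define
$$K=1+|b|+\sum_{l=1}^N(a_l+|c_l|),\qquad G=2K+1,\qquad W=16N^2GK^2,$$
$$w_l=W+(N+1-l)G\quad(0\le l\le N),\qquad \xi_l=\frac{w_la_l+c_l}{W}\quad(1\le l\le N).$$
Then
$$|\xi_l-a_l|\le\frac{NGK}{W}=\frac1{16NK},\qquad\text{and hence}\quad|\xi_l|\le K. \tag{5}$$

The instance has $n=2N+2$ tasks, grouped in levels.

| level | processing time | penalty $\alpha_j=\beta_j$ |
|---|---|---|
| $0$ | $M+W$ | $w_0$ |
| $l\in\{1,\dots,N\}$, task $l^+$ | $M+a_l$ | $w_l+\xi_l$ |
| $l\in\{1,\dots,N\}$, task $l^-$ | $M-a_l$ | $w_l-\xi_l$ |
| $N+1$ | $M+W+2b$ | $1/(8K)$ |

By (5), each penalty of a level exceeds each penalty of the next level by at least $1$.

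Let $\Omega$ be the sum of the penalties and let $\Delta=W+2K$, so that $|p_j-M|\le\Delta$ for all $j$. Neither $\Omega$ nor $\Delta$ depends on $M$. We take for $M$ the least integer larger than both $16Kn\Delta\Omega$ and $3\Delta/\varepsilon$. All numbers have polynomial size, and multiplying the penalties by $W$ makes them integers.

### 5.3 Validity of the reduction

In this instance the pairs encode a minimizer of $\psi$. The last task then converts the sign of $a\cdot\sigma-b$ into a difference of one whole task.

**Theorem 9.** *For integer data, deciding whether $d\ge d^*$ is $\Delta_2^p$-complete. Moreover, for every fixed $\varepsilon\in(0,1)$, it is $\Delta_2^p$-hard to distinguish*
$$d^*\le d\qquad\text{from}\qquad d^*\ge d+(1-\varepsilon)p_{\max},$$
*even if $\alpha_j=\beta_j$ for all $j$ and $p_{\max}\le(1+\varepsilon)p_{\min}$.*

*Proof.* Binary search with an NP oracle finds $F^*$. One more query decides whether some $E$ has $F(E)\le F^*$ and $p(E)\le d$. By Lemma 3(iii), the problem belongs to $\Delta_2^p$.

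For hardness, we may take $\varepsilon$ rational and use the instance of Section 5.2. Consider the schedules of Section 3.1, with any order on each side. Moving away from $d$, give the early tasks the *ranks* $0,1,2,\dots$ and the tardy tasks the ranks $1,2,\dots$. Call a schedule *regular* if the rank of every task equals its level.

**Claim.** *The schedule of an optimal set is regular.*

If task $j$ has rank $k_j$, then $|C_j-d|$ is a sum of $k_j$ processing times. The cost therefore differs by at most $n\Delta\Omega$ from
$$M\sum_j\alpha_jk_j=M\int_0^\infty\sum_{j:\,\alpha_j>t}k_j\;\mathrm dt .$$
The available ranks are $0,1,1,2,2,\dots$, so a regular schedule minimizes the integrand for every $t$.

In an irregular schedule, let $l$ be the first level containing a task of the wrong rank. The previous levels use all ranks below $l$, so the total rank of levels $0,\dots,l$ exceeds its minimum by at least $1$. These levels form the set $\{j:\alpha_j>t\}$ for all $t$ in an interval of length at least $1/(8K)$. Since $M/(8K)>2n\Delta\Omega$, the irregular schedule costs more than every regular one. This proves the claim.

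A regular schedule is described by the side of the task of level $N+1$ and by a vector $\sigma\in\{-1,1\}^N$, where $\sigma_l=1$ means that $l^+$ is early. Put $X_l=\sum_{i\le l}a_i\sigma_i$. Level $0$ costs nothing, and level $l\in\{1,\dots,N\}$ costs
$$
\begin{aligned}
&(w_l+\sigma_l\xi_l)(W+lM+X_{l-1})+(w_l-\sigma_l\xi_l)(lM-X_{l-1}-a_l\sigma_l)\\
&\qquad=w_l(W+2lM)+\xi_la_l+c_l\sigma_l+2\xi_l\sigma_lX_{l-1}.
\end{aligned}
$$
We have $\sum_l2a_l\sigma_lX_{l-1}=X_N^2-\sum_la_l^2$ and $|X_l|\le K$. By (5), these levels together cost a constant plus $\psi(\sigma)$, up to an error of at most $1/8$.

The task of level $N+1$ costs
$$\frac1{8K}\Big(W+(N+1)M+b\pm(X_N-b)\Big), \tag{6}$$
with the plus sign if it is early. This is a constant up to an error of at most $1/8$.

Since $\psi$ takes integer values, $\sigma$ minimizes $\psi$ in every optimal regular schedule. By (6) and Lemma 8, the task of level $N+1$ is tardy in all these schedules if the answer is yes. It is early in all of them if the answer is no.

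The other early tasks have total length $W+(N+1)M+X_N$. Set $d=W+(N+1)M+K$. If the answer is yes, then $d^*\le d$. If it is no, then
$$d^*\ge d-2K+M-\Delta\ge d+M-2\Delta\ge d+(1-\varepsilon)(M+\Delta)\ge d+(1-\varepsilon)p_{\max},$$
because $\varepsilon M\ge3\Delta$. The same inequality gives $M+\Delta\le(1+\varepsilon)(M-\Delta)$, and hence $p_{\max}\le(1+\varepsilon)p_{\min}$. ∎

Let $c<1$ and choose $\varepsilon<1-c$. An interval of length $c\,p_{\max}$ containing $d^*$ would separate the two cases of Theorem 9. So the length in Theorem 7 is the best achievable in polynomial time, unless P = NP.

Also, unless NP = coNP, neither $d\ge d^*$ nor $d<d^*$ has polynomially checkable certificates. In particular, neither can then be expressed as the feasibility of a mixed integer linear program built in polynomial time.

## 6 Parallel machines

### 6.1 Dominance properties

Suppose now that $m$ identical machines share the due date, and define the threshold $d_m^*$ as before. An *assignment* partitions $J$ into early sets $E_1,\dots,E_m$ and tardy sets $T_1,\dots,T_m$. Its cost is the sum of (4) over the machines. Applying Lemma 3 to each machine shows that $d_m^*$ is the least value of $\max_kp(E_k)$ over optimal assignments.

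Fix an optimal assignment, and write
$$u_k(r)=\sum_{j\in E_k}p_j\min(r_j,r),\qquad v_k(s)=\sum_{j\in T_k}p_j\min(s_j,s).$$
The function $u_l$ vanishes at $0$, is affine between consecutive points of $\{0\}\cup\{r_j:j\in E_l\}$, and is constant after the last one. This gives the following fact, and its analogue for $v_l$.

$(*)$ *Let $g\ge0$ be concave and nondecreasing on $[0,\infty)$. If $u_l(r_j)\le g(r_j)$ for all $j\in E_l$, then $u_l\le g$ everywhere.*

Part (iii) of the next lemma uses a move of two tasks at once.

**Lemma 10.** *For all machines $k$ and $l$, the following hold.*

*(i) $p(E_l)\le p(E_k)+p_{\max}$.*

*(ii) If $i\in T_k$ and $s\le s_i$, then $v_l(s)\le u_l(r_i)+p_{\max}s$. The last term can be omitted when $l=k$.*

*(iii) If $i\in E_k$ and $r\le r_i$, then $u_l(r)\le v_l(s_i)+p_{\max}(r+s_i)$.*

*Proof.* (i) Let $l\ne k$. Moving a task $j$ from $E_l$ to $E_k$ does not lower the cost, so
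$$u_l(r_j)\le u_k(r_j)+p_jr_j. \tag{7}$$
If $E_l\neq\emptyset$, choose $j\in E_l$ with the smallest $r_j$. Then $u_l(r_j)=r_jp(E_l)$ and $u_k(r_j)\le r_jp(E_k)$, which gives (i).

(ii) Moving $i$ to $E_l$ shows that $v_k(s)\le v_k(s_i)\le u_l(r_i)$. This settles the case $l=k$. For $l\neq k$, moving $j\in T_l$ to $T_k$ shows that $v_l(s_j)\le v_k(s_j)+p_js_j$. By $(*)$, we get $v_l(s)\le v_k(s)+p_{\max}s$ for all $s$, and (ii) follows.

(iii) Let $u_k^-$ be the function $u_k$ with task $i$ removed. Moving $i$ to $T_l$ changes the cost by $p_i\Gamma$, where
$$\Gamma=v_l(s_i)+p_is_i-u_k^-(r_i)\ge0 .$$
It suffices to prove that
$$u_l(r)\le u_k^-(r)+p_{\max}r+\Gamma\qquad\text{for all } r\ge0, \tag{8}$$
since $u_k^-(r)\le u_k^-(r_i)$ for $r\le r_i$.

Inequality (8) is clear for $l=k$. Let $l\ne k$ and $j\in E_l$, and put $\varphi=u_l(r_j)-u_k^-(r_j)$. Moving $i$ to $T_l$ and then $j$ to $E_k$ does not lower the cost, so
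$$p_j(\varphi-p_jr_j)\le p_i\Gamma .$$
If $p_j\ge p_i$, this gives $\varphi\le p_jr_j+\Gamma$. If $p_j<p_i$, note that (7) gives $\varphi\le(p_i+p_j)r_j$. Therefore
$$p_j(\varphi-p_jr_j)-p_i(\varphi-p_ir_j)=(p_i-p_j)\big((p_i+p_j)r_j-\varphi\big)\ge0,$$
and so $\varphi\le p_ir_j+\Gamma$. In both cases (8) holds at $r_j$. By $(*)$, it holds everywhere. ∎

### 6.2 A window with sharp ends

The number $\lambda$ below is still the one defined in Section 2. It does not depend on $m$.

**Theorem 11.** *For every $m\ge1$,*
$$\frac\lambda m-\Big(1-\frac1m\Big)p_{\max}\;\le\;d^*_m\;\le\;\frac\lambda m+\Big(2-\frac1m\Big)p_{\max}.$$
*The same bounds hold for $\max_kp(E_k)$ in every optimal assignment. For each $m$, neither $1-1/m$ nor $2-1/m$ can be replaced by a smaller constant.*

*Proof.* Take an optimal assignment and let $E=\bigcup_kE_k$. Let $z$ equal $p$ on $E$ and $0$ elsewhere, so that $u_z=\sum_lu_l$ and $v_z=\sum_lv_l$.

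Summing Lemma 10(ii) over $l$ shows that $z$ is $(m-1)p_{\max}$-high. Summing Lemma 10(iii) over $l$ shows that $z$ is $mp_{\max}$-low. By Corollary 2,
$$\lambda-(m-1)p_{\max}\le p(E)\le\lambda+mp_{\max}.$$
By Lemma 10(i),
$$\frac{p(E)}m\le\max_kp(E_k)\le\frac{p(E)}m+\Big(1-\frac1m\Big)p_{\max}.$$
The bounds follow. Their sharpness is proved in the Appendix. ∎

## 7 Random instances

We return to a single machine. Biskup and Feldmann [3] draw $p_j$, $\alpha_j$ and $\beta_j$ uniformly from $\{1,\dots,20\}$, $\{1,\dots,10\}$ and $\{1,\dots,15\}$ respectively. They set $d=\lfloor hP\rfloor$ with $h\in\{0.2,0.4,0.6,0.8\}$. The next theorem determines which of these values are restrictive for large $n$.

**Theorem 12.** *Let the triples $(p_j,\alpha_j,\beta_j)$ be drawn independently from a fixed distribution with finite support.*

*(i) There is a constant $h^*$ such that, for every fixed $\varepsilon>0$, we have $|d^*/P-h^*|\le\varepsilon$ except with probability exponentially small in $n$.*

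*(ii) If $(\alpha_j,\beta_j)$ is uniform on $\{1,\dots,10\}\times\{1,\dots,15\}$ and independent of $p_j$, then $8/15\le h^*\le17/30$.*

*Proof.* (i) Merging tasks with the same two ratios does not change $\lambda$. Hence $\lambda=\lambda(\mu)$, where $\mu$ lists the total length of the tasks of each type, and each type keeps its ratios. This function is homogeneous of degree one. It is also nondecreasing: when $\mu$ increases, a low vector stays low, since $u_z$ is unchanged and $v_z$ does not decrease.

Let $n\bar\mu$ be the expectation of $\mu$, and fix $\eta\in(0,1)$. By Hoeffding's inequality [7], we have $(1-\eta)n\bar\mu\le\mu\le(1+\eta)n\bar\mu$ except with exponentially small probability. On this event, $\lambda$ and $P$ are within factors $1\pm\eta$ of $n\lambda(\bar\mu)$ and $n\,\mathbb E[p_j]$. Since $p_{\max}$ is bounded, Theorem 4 gives (i) with $h^*=\lambda(\bar\mu)/\mathbb E[p_j]$.

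(ii) For $\kappa>0$, let $\mathcal E$ be the set of the pairs $(\alpha,\beta)$ of the grid with $\beta>\kappa\alpha$. Define
$$g(x)=\sum_{(\alpha,\beta)\in\mathcal E}\min(\alpha,x),\qquad \bar g(x)=\sum_{(\alpha,\beta)\notin\mathcal E}\min(\beta,x).$$
Let $z$ equal $\bar\mu$ on the types whose penalties lie in $\mathcal E$, and $0$ on the others. The sum of $z$ is $\mathbb E[p_j]\,|\mathcal E|/150$. If $p'$ denotes a random processing time, then
$$u_z(\alpha/p)=\tfrac1{150}\,\mathbb E\big[g(\alpha p'/p)\big],\qquad v_z(\beta/p)=\tfrac1{150}\,\mathbb E\big[\bar g(\beta p'/p)\big].$$
Thus $z$ is high if $\bar g(\kappa x)\le g(x)$ for all $x\ge0$. It is low if the reverse inequality holds for all $x\ge0$.

We have $|\mathcal E|=85$ for $\kappa=5/4$, and $|\mathcal E|=80$ for $\kappa=4/3$. Counting gives the following values.

| $\kappa$ | | $i=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $\infty$ |
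|---|---|---|---|---|---|---|---|---|---|
| $5/4$ | $\bar g(i)$ | 65 | 120 | 166 | 204 | 235 | 259 | 277 | 309 |
| $5/4$ | $g(i/\kappa)$ | 68 | 127.6 | 179.2 | 223.2 | 260 | 288.8 | 312.2 | 364 |
| $4/3$ | $g(i)$ | 80 | 146 | 199 | 241 | 273 | 296 | 312 | 329 |
| $4/3$ | $\bar g(\kappa i)$ | 90 | 164 | 224 | 268⅓ | 301⅔ | 326 | 340⅔ | 355 |

In each pair of rows, the first function is affine between consecutive integers, and the second is concave and nondecreasing. Both vanish at $0$. The second is larger at $i=1,\dots,7$, and at $i=7$ it already exceeds the supremum of the first. It therefore dominates the first everywhere.

So $z$ is high for $\kappa=5/4$ and low for $\kappa=4/3$. Corollary 2 gives $80/150\le h^*\le85/150$. ∎

Except with exponentially small probability, instances of Biskup–Feldmann type are therefore restrictive for $h=0.2$ and $h=0.4$, and unrestrictive for $h=0.6$ and $h=0.8$. The limiting share of early work lies between 53.3% and 56.7%, slightly below the 60% observed in [4] on small instances.

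## 8 Conclusion

On a single machine, deciding whether a due date is restrictive is $\Delta_2^p$-complete. The difficulty is nevertheless confined to a window of length $p_{\max}$, which is found by sorting and bisection and cannot be shortened by a constant factor unless P = NP. The same comparison lemma locates the start of optimal schedules for every due date, gives sharp bounds on identical machines, and yields a threshold for random instances.

Two questions remain open. The reduction of Section 5 uses large numbers, so it does not settle the complexity of the threshold for polynomially bounded data. Also, Theorem 11 is sharp as a comparison with $\lambda/m$, but for $m\ge2$ another efficiently computable quantity might give a shorter window.

## Appendix: Sharpness in Theorem 11

Both families below have $p_{\max}=1$.

• *The upper bound*

Take $mk+1$ unit tasks with $\alpha_j=1$ and $\beta_j=k+1$. On each machine the early positions cost $0,1,2,\dots$, and every tardy position costs at least $k+1$. An optimal assignment uses the $mk+1$ cheapest positions, so $d^*_m=k+1$. By (3), $\lambda=(mk+1)\frac{k+1}{k+2}$. Hence
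$$d^*_m-\frac\lambda m=\frac{k+1}{k+2}\Big(2-\frac1m\Big),$$
which tends to $2-1/m$ as $k$ grows.

• *The lower bound*

For $m=1$, the example following Theorem 4 has $d^*=\lambda$. Let $m\ge2$, let $H>N\ge1$ be integers, and put $q=(m-1)/(N+3m)$.

Number the tasks in the order listed below. Task $j$ has $\beta_j=\eta^j$ and $\alpha_j=\kappa_j\eta^j$, where $\eta>0$ is chosen last and is sufficiently small. First come $mH$ unit tasks with $\kappa_j=H^{-2}$. Then come $N$ rounds, where round $t$ consists, in this order, of:

- $m-1$ unit tasks with $\kappa_j=1$;
- one *short* task of length $q$, with $\kappa_j=(t-1+2q)/H$;
- one task of length $1-q$, with $\kappa_j=1$.

For small $\eta$, both ratios decrease with $j$, so an assignment costs $\sum_j\eta^j\gamma_j$. Here, if $x$ is the total length of the tasks of smaller index in the set containing $j$, then $\gamma_j=\kappa_jx$ when $j$ is early and $\gamma_j=x+p_j$ when $j$ is tardy. There are finitely many assignments, so for small $\eta$ the optimal ones minimize $(\gamma_1,\gamma_2,\dots)$ lexicographically. Each task is thus placed as cheaply as possible, given the previous ones.

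The first $mH$ tasks fill every early set to length $H$. Suppose that every tardy set has length $t-1$ at the start of round $t$. The $m-1$ unit tasks go to distinct tardy sets, since $t<H$. The short task goes to the remaining tardy set, since $t-1+q<t-1+2q$. The last task follows it there, and every tardy set now has length $t$. By induction, no task of any round is early, so $d_m^*=H$.

Now let $z_j=1-H^{-2}$ for the first $mH$ tasks, $z_j=q$ for the short tasks, and $z_j=0$ otherwise. As $\eta\to0$,
$$\frac{u_z(r_j)}{v_z(s_j)}\longrightarrow\frac{\kappa_j\sum_{i\le j}z_i}{\sum_{i\le j}(p_i-z_i)} .$$
For $j\le mH$ this limit is $1-H^{-2}<1$. For the short task of round $t$, the numerator is at most $(t-1+2q)(m+Nq/H)$. The denominator is at least
$$(t-1)(m-q)+m-1\ge m(t-1+3q),$$
because $m-1=(N+3m)q$.

For $H$ large enough, all these limits are below $1$, so $z$ is low for small $\eta$. Corollary 2 gives $\lambda\ge mH-m/H+Nq$, that is,
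$$\frac\lambda m-d_m^*\ge\frac{N}{N+3m}\Big(1-\frac1m\Big)-\frac1H .$$
Taking $N$ large, and then $H$ large, brings the right-hand side arbitrarily close to $1-1/m$. ∎
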